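# On the Joint Lipschitz Continuity of Functions on Multisets

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that processes multisets of vectors can be stable with respect to the earth mover's distance (EMD), the Hausdorff distance or the matching distance. Nikolentzos and Skianis paired the mean, max and sum functions with one of these distances each. Here we consider arbitrary functions on multisets of at most $M$ vectors in $\mathbb R^d$, and determine the price of being Lipschitz continuous for several of the distances at once. For every choice of two or three Lipschitz constants, we find the largest possible variation of such a function over the unit ball, up to factors independent of all parameters. When the Hausdorff distance is involved, we determine the largest possible difference between the outputs at any two multisets within the sharp factor $2$. We also show that Hausdorff-Lipschitz models approximate a real function with EMD constant $1$ no better than a constant does, up to an additive term of sharp order $M^{-1/(d+1)}$. Finally, we compute the exact constants of the max function, and construct an aggregation function that is Lipschitz for all three distances, with optimal EMD and matching constants.

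## 1 Introduction

Point clouds and bags of word embeddings are commonly processed by networks that transform each element and then pool the results (Zaheer et al., 2017; Qi et al., 2017). A Lipschitz bound for such a network protects against the perturbations that the chosen distance regards as small. EMD regards a few outliers as small. The Hausdorff distance ignores multiplicities, and the matching distance ignores padding with zeros. In applications, one would often like several of these guarantees together.

The main theorem of Nikolentzos & Skianis (2025, Theorem 3.1) concerns three pooling functions. It gives the constant $1$ for the mean under EMD, $1$ for the sum under the matching distance, and $\sqrt d$ for the max under the Hausdorff distance. It also states that none of them is Lipschitz for a second distance. This leaves open whether another function could do better. The closest general result is due to Bueno & Hylton (2021): if cardinalities are unbounded, only constants can be uniformly approximated by both max-pooling and mean-pooling networks. That statement is qualitative, and it does not involve the matching distance.

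In this paper, we treat all functions, all combinations of the three distances and every cardinality bound $M$. For example, we show that a function with EMD constant $a$ and Hausdorff constant $b$ varies over the unit ball by at most a universal multiple of
$$\min\big\{\,b,\ \ b^{1-1/d}(a/M)^{1/d},\ \ aM^{-1/d}\,\big\},$$
and that this order is attained for all $a,b,d,M$. EMD conflicts with the matching distance in a similar way, with an extra factor $\log M$ exactly when $d=1$. In contrast, the Hausdorff and matching distances are compatible uniformly in $M$.

Table 1 lists the consequences for aggregation functions. They include one correction to the earlier theorem: for bounded cardinality, the max function is Lipschitz with respect to EMD.

**Table 1.** Lipschitz constants on multisets of at most $M\ge3$ elements. A dash means that no finite constant exists. The last two functions, and the number $\ell_d\le\sqrt d$, are defined in Section 2.3. Bold entries are new.

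| | Sum | Mean | Max | Steiner | Anchored $f_0$ |
|---|---|---|---|---|---|
| EMD | – | $1$ | $\boldsymbol{M}$ | $\boldsymbol{M/2}$ | $\boldsymbol{M}$ |
| Hausdorff | – | – | $\boldsymbol{\sqrt{\min(d,2M-2)}}$ | $\le\ell_d$ | $\boldsymbol{\le 2\ell_d}$ |
| Matching | $1$ | – | – | – | $\boldsymbol 1$ |

## 2 Preliminaries

### 2.1 Notation

Fix integers $d\ge1$ and $M\ge2$. Let $\mathcal S=\mathcal S_{\le M}(\mathbb R^d)$ consist of the nonempty multisets of at most $M$ vectors. We write multisets in braces, $|X|$ for cardinality, $\|\cdot\|$ for the Euclidean norm and $\mathbb B$ for the closed unit ball. The counting measure of $X$ is $\mu_X=\sum_{x\in X}\delta_x$. The *oscillation* of a function $f$ on $\mathcal S$ is
$$\operatorname{osc}(f)=\sup\{\|f(X)-f(Y)\|: X,Y\in\mathcal S,\ X,Y\subset\mathbb B\}.$$

### 2.2 Distance Functions for Unordered Multisets

The EMD $d_E(X,Y)$ is the least cost of transporting $\mu_X/|X|$ to $\mu_Y/|Y|$. The Hausdorff distance $d_H(X,Y)$ is the largest distance from an element of either multiset to the other multiset. The matching distance $d_{\rm mat}(X,Y)$ is the least total length of a perfect matching, after the smaller multiset is padded with zeros. All three are pseudometrics.

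For a finitely supported signed measure $\nu$, put
$$\|\nu\|_*=\sup\Big\{\int\varphi\,d\nu:\ \varphi\text{ is 1-Lipschitz},\ \varphi(0)=0\Big\}.$$
By Kantorovich–Rubinstein duality, for nonnegative $\mu,\nu$ the quantity $\|\mu-\nu\|_*$ is the least transport cost when the origin may supply or absorb any mass. Together with Birkhoff's theorem, this gives
$$d_{\rm mat}(X,Y)=\|\mu_X-\mu_Y\|_*,\qquad d_E(X,Y)=\Big\|\frac{\mu_X}{|X|}-\frac{\mu_Y}{|Y|}\Big\|_*. \tag{1}$$

### 2.3 Aggregation Functions

An *aggregation function* is a map $f:\mathcal S\to\mathbb R^d$ with $f(\{v\})=v$ for all $v$. The sum, the mean, the coordinatewise max and attention pooling are examples.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $\Phi$ be the standard normal distribution function. We use the classical Steiner point of the convex hull and, for $\tau\ge0$, a variant anchored at the origin:
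$$f_{\rm St}(X)=\mathbb E\Big[g\max_{x\in X}\langle g,x\rangle\Big],\qquad f_\tau(X)=\frac1{\Phi(\tau)}\,\mathbb E\Big[g\max_{x\in X}\big(\langle g,x\rangle+\tau\|x\|\big)_+\Big].$$
Put $\ell_d=\mathbb E\big[|g_1|\,\|g\|\big]$. Then $\ell_1=1$, $\ell_d\le\sqrt d$ and $\ell_d\sim\sqrt{2d/\pi}$.

### 2.4 Jointly Lipschitz Continuous Functions

Let $L_E(f)$, $L_H(f)$ and $L_{\rm mat}(f)$ denote the three Lipschitz constants of $f:\mathcal S\to\mathbb R^{d'}$. Take $a,b,c\in(0,\infty]$, **at least two of which are finite**, and define
$$\rho(X,Y)=\sup\big\{\|f(X)-f(Y)\|:\ L_E(f)\le a,\ L_H(f)\le b,\ L_{\rm mat}(f)\le c\big\}.$$
An infinite parameter imposes no condition. Thus $\rho$ is the best stability guarantee implied by the given constants. Throughout,
$$\lambda=\min(a/M,\,c).$$

Equivalently, $\rho(X,Y)$ is the infimal cost of a chain $X=Z_0,\dots,Z_T=Y$ in $\mathcal S$, where each step is charged one of $a\,d_E$, $b\,d_H$, $c\,d_{\rm mat}$ with a finite coefficient. Indeed, every chain bounds $\|f(X)-f(Y)\|$, and the infimal cost from $X$ is itself an admissible real function. In particular, $\rho$ is a pseudometric and does not depend on $d'$.

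We compare $\rho$ with two quantities that involve no chains.

**Forest distance.** Suppose $b<\infty$. Let $Y^*$ be $Y$ if $c=\infty$, and $Y$ with the origin added if $c<\infty$. A *forest rooted in $Y^*$* is a finite family of rooted trees whose vertices are placed in $\mathbb R^d$, with every root at an element of $Y^*$. Vertices may coincide. Its length $\operatorname{len}(F)$ is the total Euclidean length of its edges. Define
$$\kappa(X|Y)=\inf\big\{br+\lambda\operatorname{len}(F)\big\},\qquad d_F(X,Y)=\max\big(\kappa(X|Y),\kappa(Y|X)\big).$$
The infimum is over such forests $F$ and radii $r\ge0$ for which every element of $X$ is within $r$ of a vertex of $F$.

**Quantization dissimilarity.** For $s>0$, let
$$D_X(s)=\inf\big\{\|\mu_X-\sigma\mu_Z\|_*:\ \sigma\ge s,\ Z\text{ a nonempty finite multiset}\big\}.$$
This function is nondecreasing, vanishes for $s\le1$, and is at most $\|\mu_X\|_*$. Define
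$$\Psi_X(\alpha)=\int_0^\alpha\frac{D_X(s)}{s^2}\,ds,\qquad d_Q(X,Y)=\inf_{\alpha,\beta\ge1}\Big[\Psi_X(\alpha)+\Psi_Y(\beta)+\Big\|\frac{\mu_X}{\alpha}-\frac{\mu_Y}{\beta}\Big\|_*\Big].$$

## 3 Joint Lipschitz Continuity of Multiset Functions and Neural Networks

### 3.1 Joint Lipschitz Continuity of Arbitrary Functions

We begin by describing what several Lipschitz bounds imply together for a given pair of inputs.

**Theorem 3.1** (Proof in Appendix B.1). *Let $X,Y\in\mathcal S$.*

1. *If $b<\infty$, then*
$$d_F(X,Y)\le\rho(X,Y)\le2\,d_F(X,Y).$$
*The factor $2$ cannot be lowered. If $Y$ is a submultiset of $X$, then $\rho(X,Y)=d_F(X,Y)$.*
2. *If $b=\infty$, then $\rho(X,Y)\ge\lambda\,d_Q(X,Y)$. If moreover $|X|,|Y|\le M/2$, then*
$$\rho(X,Y)\le60\,\frac aM\,d_Q(X,Y).$$

The first part characterizes the jointly Lipschitz functions. Every function that is $1$-Lipschitz for $d_F$ obeys the bounds $a,b,c$, and every function that obeys them is $2$-Lipschitz for $d_F$. It also gives the exact worst-case effect of adding any number of elements to a multiset.

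The two estimates in the second part match when $c\ge a/M$. This regime contains every function with $L_E\le a$ and $L_{\rm mat}<\infty$, because padding to size $M$ shows that such a function has $L_{\rm mat}\le a/M$.

We next determine how much a jointly Lipschitz function can vary. Let $\Omega$ be the supremum of $\operatorname{osc}(f)$ over the functions that obey the bounds $a,b,c$.

**Theorem 3.2** (Proof in Appendix B.2). *For all $d$, $M$ and $a,b,c$ as above, $R/60\le\Omega\le90R$, where*

1. *$R=\min\big\{b,\ b^{1-1/d}\lambda^{1/d},\ \lambda M^{1-1/d}\big\}$ if $b<\infty$;*
2. *$R=\lambda M^{1-1/d}$ if $b=\infty$ and $d\ge2$;*
3. *$R=\lambda\log_2M$ if $b=\infty$ and $d=1$.*

The mean has $L_E=1$ and oscillation $2$. By Theorem 3.2, asking for *any finite* constant in a second distance reduces the possible oscillation to $O(M^{-1/d})$, or to $O(M^{-1}\log M)$ in the third case. The failure of the mean for the other two distances is therefore shared by every function that has bounded EMD constant and nonvanishing oscillation as $M$ grows.

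The middle term in the first case gives a trade-off between two finite constants:
$$L_E(f)\,L_H(f)^{d-1}\ \ge\ M\,\big(\operatorname{osc}(f)/90\big)^d .$$
On the other hand, if $a=\infty$, then $R\ge\min(b,c)$ for every $M$. There is thus no such obstruction for the Hausdorff and matching distances.

### 3.2 Lipschitz Continuity of Aggregation Functions

The following result settles the seven entries for the standard functions other than $L_E(\text{mean})=L_{\rm mat}(\text{sum})=1$.

**Proposition 3.3** (Proof in Appendix B.3). *On $\mathcal S$:*

1. *The max function has $L_H=\sqrt{\min(d,2M-2)}$, $L_E=M$ and $L_{\rm mat}=\infty$.*
2. *The sum has $L_E=L_H=\infty$. The mean has $L_{\rm mat}=\infty$, while its Hausdorff constant is $1$ for $M=2$ and infinite for $M\ge3$.*

The infinite values are due to Nikolentzos & Skianis (2025), who also obtained the bound $M$ for the max on multisets of equal size. Their argument that the max is not Lipschitz for EMD uses multisets of unbounded size. It therefore shows only that the constant grows with $M$.

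We now optimize over all aggregation functions.

**Theorem 3.4** (Proof in Appendix B.4).

1. *Every aggregation function with $L_H<\infty$ has $L_E\ge M/2$. The Steiner point has $L_E=M/2$ and $L_H\le\ell_d$.*
2. *Every aggregation function with $L_{\rm mat}<\infty$ has $L_E\ge M$, $L_{\rm mat}\ge1$ and $L_H\ge2$.*
3. *For every $\tau\ge0$, the map $f_\tau$ is an aggregation function with*
$$L_E\le(1+\tau)M,\qquad L_{\rm mat}\le1+\tau,\qquad L_H\le\frac{\ell_d+\tau}{\Phi(\tau)} .$$

Thus $f_0$ is Lipschitz for all three distances. Its EMD and matching constants are optimal in every dimension, and for $d=1$ all three constants are optimal. For large $d$, the function $f_1$ has Hausdorff constant below $\sqrt d$ and matching constant at most $2$.

### 3.3 Consequences for Neural Networks for Sets

Consider a network that applies an MLP to each element, pools the resulting vectors in $\mathbb R^k$, and applies a second MLP. Let $K$ be the product of the Lipschitz constants of the two MLPs. An elementwise map expands $d_E$ and $d_H$ by at most its Lipschitz constant. The same holds for $d_{\rm mat}$ if the map sends $0$ to $0$.

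Max pooling therefore gives $L_E\le KM$ and $L_H\le K\sqrt{\min(k,2M-2)}$. Pooling with $f_0$, after an MLP that sends $0$ to $0$, gives $L_E\le KM$, $L_H\le2K\ell_k$ and $L_{\rm mat}\le K$ simultaneously.

One might hope to avoid Theorem 3.2 by only approximating an EMD-Lipschitz target. The next result limits this possibility, with a different exponent. Here $\|\cdot\|_\infty$ and the suprema refer to multisets in $\mathcal S$ that are contained in $\mathbb B$.

**Theorem 3.5** (Proof in Appendix B.5). *Let $\eta=M^{-1/(d+1)}$.*

1. *If $L_E(f)\le1$ and $L_H(h)<\infty$, then $\|f-h\|_\infty\ge\frac12\operatorname{osc}(f)-8\eta$.*
2. *If $L_E(f)\le1$ and $L_{\rm mat}(h)<\infty$, then $\|f-h\|_\infty\ge\frac12\sup_X\|f(X)-f(\{0\})\|-28\eta$.*
3. *The order $\eta$ is optimal in both statements. There are real functions $f,h$ with $L_E(f),L_H(h),L_{\rm mat}(h)\le1$ such that*
$$\operatorname{osc}(f)=\sup_X|f(X)-f(\{0\})|\qquad\text{and}\qquad\|f-h\|_\infty\le\tfrac12\operatorname{osc}(f)-\eta/64 .$$

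For real $f$, the best constant predictor has error $\frac12\operatorname{osc}(f)$. No max-pooling network, whatever its size, improves on it by more than $8\eta$.

## 4 Conclusion and Discussion

We extended the comparison of EMD, the Hausdorff distance and the matching distance from three aggregation functions to all functions on multisets. EMD conflicts with each of the other two distances, at the rates given in Theorem 3.2. The Hausdorff and matching distances can be served by a single aggregation function, with constants independent of the cardinality.

Two finer questions remain open. For EMD and the matching distance, the oscillation bound is sharp for all parameters, but the description for individual pairs is shown to be sharp only when $c\ge a/M$ and $|X|,|Y|\le M/2$. Also, for $d\ge2$ we do not know the least Hausdorff constant of an aggregation function with $L_{\rm mat}=1$.

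## References

- E. G. Alvarado, B. Krishnamoorthy and K. R. Vixie. The maximum distance problem and minimal spanning trees. arXiv:2004.07323, 2020.
- T. Amir and N. Dym. Fourier sliced-Wasserstein embedding for multisets and measures. *ICLR*, 2025.
- S. Banach. Un théorème sur les transformations biunivoques. *Fundamenta Mathematicae* 6, 1924.
- I. Banakh, T. Banakh and J. Garbulińska-Węgrzyn. The completion of the hyperspace of finite subsets, endowed with the $\ell^1$-metric. arXiv:2004.02019, 2020a.
- T. Banakh, V. Brydun, L. Karchevska and M. Zarichnyi. The $\ell^p$-metrization of functors with finite supports. Preprint, 2020b.
- C. Bueno and A. Hylton. On the representation power of set pooling networks. *NeurIPS*, 2021.
- J. Chevallier. Uniform decomposition of probability measures: quantization, clustering and rate of convergence. *Journal of Applied Probability* 55, 2018.
- N. Dym, M. Wellershoff, E. Tsoukanis, D. Levy and R. Balan. Quantitative bounds for sorting-based permutation-invariant embeddings. arXiv:2510.22186, 2025.
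- T. Eiter and H. Mannila. Distance measures for point sets and their computation. *Acta Informatica* 34, 1997.
- L. Few. The shortest path and the shortest road through $n$ points. *Mathematika* 2, 1955.
- L. V. Kovalev. Lipschitz retraction of finite subsets of Hilbert spaces. arXiv:1406.6742, 2014.
- E. Levin, Y. Ma, M. Díaz and S. Villar. On transferring transferability: towards a theory for size generalization. arXiv:2505.23599, 2025.
- G. Nikolentzos and K. Skianis. On the Lipschitz continuity of set aggregation functions and neural networks for sets. arXiv:2505.24403, 2025.
- K. Przesławski and D. Yost. Continuity properties of selectors and Michael's theorem. *Michigan Mathematical Journal* 36, 1989.
- C. R. Qi, H. Su, K. Mo and L. J. Guibas. PointNet: deep learning on point sets for 3D classification and segmentation. *CVPR*, 2017.
- S. Wittig, A. Vasileiou, R. R. Nerem, T. Stoll, F. Geerts, Y. Wang and C. Morris. Which algorithms can graph neural networks learn? arXiv:2602.13106, 2026.
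- M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Póczos, R. Salakhutdinov and A. Smola. Deep sets. *NeurIPS*, 2017.

## A Related Work

Besides their result for unbounded cardinality, Bueno & Hylton (2021) prove lower bounds on the error with which max-pooling networks approximate averages of continuous functions. Their idea of changing multiplicities while keeping the support fixed also underlies Theorem 3.5(1), which applies to all EMD-Lipschitz targets. Levin et al. (2025) study zero padding and duplication as two ways of identifying inputs of different sizes. They note that negative features are the obstacle to combining max pooling with zero padding. Wittig et al. (2026) use the Hausdorff stability of the max in graph networks. Amir & Dym (2025) and Dym et al. (2025) construct bi-Lipschitz embeddings for a single Wasserstein distance.

The forest distance has two precursors. Eiter & Mannila (1997) introduced the link distance and the metric obtained from it through chains. Banakh et al. (2020a,b) study the largest metric on finite sets for which forgetting order and multiplicity is nonexpansive from $\ell^1$ products, and describe it by shortest connecting graphs. Those constructions have no finite Hausdorff constant. The trade-off between length and covering radius in $\kappa$ is a penalized, rooted form of the maximum distance problem (see Alvarado et al., 2020).

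Several classical tools enter the proofs. We keep intermediate multisets within the cardinality bound by means of the decomposition of Banach (1924). Tree-length estimates of order $n^{1-1/d}$ go back to Few (1955), and quantization with equal weights is studied by Chevallier (2018). The bound $L_H(f_{\rm St})\le\ell_d$ is classical (see Przesławski & Yost, 1989). The fact that the midpoint of two points is $1$-Lipschitz for $d_H$ is noted by Kovalev (2014).

## B Proofs

### B.1 Proof of Theorem 3.1

Some operations within $\mathcal S$ have zero cost in $\rho$. If $b<\infty$, we may change multiplicities while keeping the support. If $c<\infty$, we may add or delete zeros. If $a<\infty$, we may scale all multiplicities by a common factor.

**Lemma B.1.** *Let $X'$ arise from $X\in\mathcal S$ by replacing one element $x$ with $x'$. If $c<\infty$ or $|X|\ge2$, then $\rho(X,X')\le\lambda\|x-x'\|$. In all cases, $\rho(X,X')\le2\lambda\|x-x'\|$.*

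*Proof.* Suppose $c<\infty$. We have $d_{\rm mat}(X,X')\le\|x-x'\|$. After both multisets are padded with zeros to size $M$, their EMD is at most $\|x-x'\|/M$. These two bounds give the claim.

Suppose $c=\infty$, so that $a,b<\infty$. If $|X|\ge2$, pad instead with copies of an element that is not moved. If $|X|=1$, duplicate $x$, move the two copies one after the other, and delete one of them. ∎

#### B.1.1 The lower bound $\rho\ge d_F$

We first show that $\kappa(X|Z)\le\kappa(X|Y)+\kappa(Y|Z)$. Let $(F,r)$ and $(G,s)$ be admissible for the two terms on the right. Translate each tree of $F$ that is rooted at an element of $Y$ by a vector of norm at most $s$, so that its root lands on a vertex of $G$, and attach it there. Leave the trees rooted at the added origin in place.

The result is rooted in $Z^*$ and has length $\operatorname{len}(F)+\operatorname{len}(G)$. It has a vertex within $r+s$ of each element of $X$. This proves the inequality. Since $\kappa(X|X)=0$, it follows that $d_F$ is a pseudometric.

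The forest on $Y$ without edges gives $\kappa(X|Y)\le b\,d_H(X,Y)$. Joining each $x\in X$ to a nearest element of $Y^*$ gives
$$\kappa(X|Y)\le\lambda\sum_{x\in X}\operatorname{dist}(x,Y^*).$$
The sum is at most $|X|\,d_E(X,Y)\le M\,d_E(X,Y)$. If $c<\infty$, it is also at most $d_{\rm mat}(X,Y)$. Hence the function $d_F(\cdot,Y)$ obeys the bounds $a,b,c$, and $\rho\ge d_F$.

#### B.1.2 The upper bound $\rho\le2d_F$

We regard the elements of $X$, the elements of $Y$ and the added origin as distinct objects, even when their positions agree.

Let $(F,r)$ be admissible for $\kappa(X|Y)$, with cost $C_F=br+\lambda\operatorname{len}(F)$. Merge trees that have the same root. For $x\in X$, choose a vertex $v(x)$ within $r$ of $x$, and let $p(x)\in Y^*$ be the root of its tree. For $A\subseteq X$, put
$$X_A=(X\setminus A)\sqcup p(A),$$
where each object of $p(A)$ is taken once. We claim that
$$\rho(X,X_A)\le C_F\ \text{ if }c<\infty\text{ or }|X_A|\ge2,\qquad \rho(X,X_A)\le2C_F\ \text{ in all cases}. \tag{2}$$

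To see this, first move all $x\in A$ to $v(x)$ simultaneously, at cost at most $br$. Then process the vertices of $F$ from the leaves to the roots. At a vertex occupied by elements that came from $A$, delete all but one of them. Unless the vertex is a root, move the remaining one to the parent. Each edge is used at most once, and the cardinality stays between $|X_A|$ and $|X|$. Lemma B.1 now gives (2).

Let $(G,s)$ be admissible for $\kappa(Y|X)$. Define $C_G$, the map $q:Y\to X^*$ and the multisets $Y_B$ in the same way. The map
$$A\mapsto X\setminus q\big(Y\setminus p(A)\big)$$
is increasing on subsets of $X$, so iterating it from $\emptyset$ reaches a fixed point $A$. With $B=Y\setminus p(A)$, we have
$$X\setminus A=X\cap q(B),\qquad Y\setminus B=Y\cap p(A).$$
Thus $X_A$ and $Y_B$ both equal $(X\setminus A)\sqcup(Y\setminus B)$, except possibly for the added origin, which exists only if $c<\infty$. Hence $\rho(X_A,Y_B)=0$.

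By (2), $\rho(X,Y)\le C_F+C_G$ unless $c=\infty$ and $|X_A|=1$. In that case, one of $X\setminus A=q(B)$ and $Y\setminus B=p(A)$ is empty. Then $B=\emptyset$ or $A=\emptyset$, so $Y_B=Y$ or $X_A=X$, and only one application of (2) is needed. In every case $\rho(X,Y)\le2\max(C_F,C_G)$. Taking infima proves $\rho\le2d_F$.

If $Y$ is a proper submultiset of $X$, let $A$ consist of the additional elements. Then $|X_A|\ge2$, and $X_A$ has the same support as $Y$, except possibly for the added origin. So (2) gives $\rho(X,Y)\le\kappa(X|Y)\le d_F(X,Y)$.

Finally, take $(a,b,c)=(M/2,\ell_d,\infty)$. Then $d_F(\{x\},\{y\})\le\frac12\|x-y\|$. The Steiner point gives $\rho(\{x\},\{y\})\ge\|x-y\|$ by Theorem 3.4(1), whose proof does not use the present theorem. The factor $2$ is therefore optimal.

#### B.1.3 The lower bound $\rho\ge\lambda d_Q$

Let $b=\infty$, and consider a chain $Z_0,\dots,Z_T$ from $X$ to $Y$. By (1), step $t$ costs at least
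$$\lambda\,\|\alpha_t\mu_{Z_t}-\beta_t\mu_{Z_{t+1}}\|_*$$
for some $\alpha_t,\beta_t\ge1$. For a matching step both coefficients are $1$. For an EMD step they are $M/|Z_t|$ and $M/|Z_{t+1}|$.

Put
$$s_0=1,\qquad s_{t+1}=s_t\beta_t/\alpha_t,\qquad u_t=s_t\mu_{Z_t},\qquad e_t=\|u_t-u_{t+1}\|_*.$$
Since $\alpha_t/s_t=\beta_t/s_{t+1}$, step $t$ costs at least $\lambda e_t/\min(s_t,s_{t+1})$.

Let $S=s_k$ be the largest of the $s_t$. For $0<s\le S$, let $j\le k$ be the first index with $s_j\ge s$. Then
$$D_X(s)\le\|u_0-u_j\|_*\le\sum_{t<k}e_t\,\mathbf 1_{\{s_t<s\}}.$$
Using instead the last index with $s_j\ge s$, we get
$$s_T\,D_Y(s/s_T)\le\sum_{t\ge k}e_t\,\mathbf 1_{\{s_{t+1}<s\}}.$$
Integration against $ds/s^2$ over $(0,S]$ yields
$$\Psi_X(S)\le\sum_{t<k}e_t\Big(\frac1{s_t}-\frac1S\Big),\qquad \Psi_Y(S/s_T)\le\sum_{t\ge k}e_t\Big(\frac1{s_{t+1}}-\frac1S\Big).$$
With $\alpha=S\ge1$ and $\beta=S/s_T\ge1$, we also have
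$$\|\mu_X/\alpha-\mu_Y/\beta\|_*=\|u_0-u_T\|_*/S\le\sum_te_t/S.$$
Adding the three estimates shows that the chain costs at least $\lambda\,d_Q(X,Y)$.

#### B.1.4 The upper bound $\rho\le60(a/M)\,d_Q$

Here $a,c<\infty$. Padding to size $M$ and (1) give $\rho\le(a/M)\,d_{\rm mat}$.

**Lemma B.2.** *Let $Z,W$ be finite multisets, $\sigma>0$, and $k\ge1$ an integer with $\sigma k\ge|W|$. Let $Z^-$ consist of $k$ elements of $Z$ of largest norm, or of all of $Z$ if $|Z|\le k$. With $e=\|\sigma\mu_Z-\mu_W\|_*$,*
$$\sigma\|\mu_Z-\mu_{Z^-}\|_*\le e,\qquad\|\sigma\mu_{Z^-}-\mu_W\|_*\le2e.$$

*Proof.* Assume $|Z|>k$, and let $r$ be the largest norm of a removed element. The test function $\min(\|x\|,r)$ gives
$$e\ge\sigma kr+\sigma\sum_{z\in Z\setminus Z^-}\|z\|-|W|r\ \ge\ \sigma\|\mu_Z-\mu_{Z^-}\|_* .$$
The second claim follows from the triangle inequality. ∎

**Lemma B.3.** *If $Z,W\in\mathcal S$ have at most $M/2$ elements each and $\alpha,\beta\ge1$, then*
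$$\rho(Z,W)\le5\,\frac aM\,\|\alpha\mu_Z-\beta\mu_W\|_* .$$

*Proof.* By symmetry, assume $\alpha\ge\beta$. It suffices to show $\rho(Z,W)\le5ae/M$, where $e=\min_{\sigma\ge1}\|\sigma\mu_Z-\mu_W\|_*$.

This minimum is a linear program. Its nonnegative variables are $\sigma-1$ and the flows from $Z$ to $W$, from $Z$ to the origin, and from the origin to $W$. Its $|Z|+|W|$ equations say that each element of $Z$ sends $\sigma$ and each element of $W$ receives $1$. A basic optimal solution has at most $|Z|+|W|$ positive variables.

If $\sigma>1$ in this solution, the positive flows form a graph with $|Z|+|W|+1$ vertices and at most $|Z|+|W|-1$ edges. Some component therefore avoids the origin vertex. If it contains $q$ elements of $Z$ and $p$ elements of $W$, then $\sigma q=p$. Hence $\sigma=p/q$ with integers $1\le q\le p\le M/2$. This conclusion also holds if $\sigma=1$.

Put $n=p\lfloor M/p\rfloor$ and $m=q\lfloor M/p\rfloor$. Then $M/2<n\le M$, $m\le n$ and $\sigma m=n\ge|W|$. Apply Lemma B.2 with $k=m$. It gives $\rho(Z,Z^-)\le ae/M$. Now pad $Z^-$ with zeros to size $m$, and $W$ to size $n$. By (1), the EMD of the padded multisets is
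$$\|\sigma\mu_{Z^-}-\mu_W\|_*/n\le4e/M.$$
The total cost is at most $5ae/M$. ∎

Now let $|X|,|Y|\le M/2$, and fix $\alpha,\beta\ge1$ and $\varepsilon>0$. For $j\ge1$, put $s_j=\alpha2^{-j}$. We choose $u_j=\sigma_j\mu_{Z_j}$ with $\sigma_j\ge s_j$ and $|Z_j|\le|X|$ as follows. If $s_j\le1$, take $Z_j=X$ and $\sigma_j=1$. Otherwise, take a near-minimizer for $D_X(s_j)$ and apply Lemma B.2 with $k=|X|$.

Write $\delta_j=\|\mu_X-u_j\|_*$. Monotonicity gives $D_X(s_j)/s_j\le2\int_{s_j}^{2s_j}D_X(s)s^{-2}ds$. The choices can therefore be made so that
$$\sum_{j\ge1}\delta_j/s_j\le4\Psi_X(\alpha)+\varepsilon .$$
Define $s'_j,u'_j,Z'_j,\delta'_j$ likewise for $Y$ and $\beta$.

Apply Lemma B.3 to each step of the finite chain $X,\dots,Z_2,Z_1,Z_1',Z_2',\dots,Y$, using
$$\frac{\|u_j-u_{j+1}\|_*}{s_{j+1}}\le\frac{2\delta_j}{s_j}+\frac{\delta_{j+1}}{s_{j+1}},\qquad \Big\|\frac{u_1}{s_1}-\frac{u_1'}{s_1'}\Big\|_*\le\frac{\delta_1}{s_1}+\frac{\delta'_1}{s'_1}+2\Big\|\frac{\mu_X}\alpha-\frac{\mu_Y}\beta\Big\|_* .$$
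In each left-hand side, both counting measures have coefficient at least $1$, as the lemma requires. Summing, we obtain
$$\rho(X,Y)\le\frac{5a}M\Big(12\Psi_X(\alpha)+12\Psi_Y(\beta)+6\varepsilon+2\Big\|\frac{\mu_X}\alpha-\frac{\mu_Y}\beta\Big\|_*\Big).$$
Let $\varepsilon\to0$ and take the infimum over $\alpha,\beta$. This completes the proof of Theorem 3.1. ∎

### B.2 Proof of Theorem 3.2

We need three standard facts, with constants that do not depend on $d$.

**Lemma B.4.** *Let $n\ge1$.*

1. *Some set of at most $n$ points of $\mathbb B$ comes within $3n^{-1/d}$ of every point of $\mathbb B$.*
2. *There are $n$ points in $\mathbb B$ whose norms and pairwise distances are at least $n^{-1/d}$.*
3. *Any $n$ points of $\mathbb B$, together with the origin, have a spanning tree of length at most $12n^{1-1/d}$. The $n$ points have a closed tour of length at most $24n^{1-1/d}$.*

*Proof.* (1) Put $\delta=3n^{-1/d}$. If $\delta\ge1$, take the origin. Otherwise, a maximal $\delta$-separated set has at most $(3/\delta)^d=n$ points, by comparison of volumes.

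(2) Start from the origin and choose points greedily. A union of at most $n$ open balls of radius $n^{-1/d}$ has volume at most that of $\mathbb B$, so it cannot contain the closed ball.

(3) For $d=1$, the tree has length at most $2$. Let $d\ge2$. By (1), among $k$ points and the origin, two are within $6k^{-1/d}$. Join them, remove one that is not the origin, and repeat. The total length is at most $6\sum_{k\le n}k^{-1/d}\le12n^{1-1/d}$. Doubling the tree and taking shortcuts gives the tour. ∎

Note that $\Omega$ is the supremum of $\rho(X,Y)$ over $X,Y\in\mathcal S$ contained in $\mathbb B$.

#### B.2.1 The case $b<\infty$

Let $X,Y\subset\mathbb B$. The forest without edges gives $\kappa(X|\{0\})\le b$, and a spanning tree gives $\kappa(X|\{0\})\le12\lambda M^{1-1/d}$. If $\lambda\le b$, span the set from Lemma B.4(1) with $n=\lceil b/\lambda\rceil\le2b/\lambda$. This gives
$$\kappa(X|\{0\})\le3bn^{-1/d}+12\lambda n^{1-1/d}\le27\,b^{1-1/d}\lambda^{1/d}.$$
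If $\lambda>b$, the last bound already follows from $\kappa(X|\{0\})\le b$. Hence $\kappa(X|\{0\})\le27R$. Also, $\kappa(\{0\}|Y)\le\min(b,\lambda)\le R$. The triangle inequality for $\kappa$ and Theorem 3.1 give $\Omega\le56R$.

For the lower bound, let $X$ consist of $n\le M$ points from Lemma B.4(2), and put $\delta=n^{-1/d}$. Let $(F,r)$ be admissible for $\kappa(X|\{0\})$.

If $r<\delta/4$, then for each $x\in X$ the forest contains a path from within $\delta/4$ of $x$ to the origin. This path has length at least $\delta/4$ inside the open ball of radius $\delta/2$ about $x$. These balls are disjoint, so $\operatorname{len}(F)\ge n\delta/4$. If $r\ge\delta/4$, the cost is at least $b\delta/4$. Therefore
$$\Omega\ge\tfrac14\,n^{-1/d}\min(b,\lambda n).$$
If $b<\lambda$, take $n=1$. Otherwise, take $n=\min(M,\lfloor b/\lambda\rfloor)\ge\frac12\min(M,b/\lambda)$. In both cases, $\Omega\ge R/8$.

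#### B.2.2 The case $b=\infty$

Let $X\subset\mathbb B$ have $n\ge2$ elements. If $n$ is odd, move one element to the origin and delete it, at cost at most $\lambda$. A closed tour through the remaining elements splits into two perfect matchings. By Lemma B.4(3), one of them can be taken to have length at most $12n^{1-1/d}$.

Move one element of each matched pair to its partner, and halve all multiplicities. By Lemma B.1, we reach a multiset of $\lfloor n/2\rfloor$ elements of $\mathbb B$ at total cost at most $13\lambda n^{1-1/d}$. Repeat this, and move the last element to the origin. We get
$$\rho(X,\{0\})\le13\lambda\sum_{j=0}^{\lfloor\log_2M\rfloor}(M/2^j)^{1-1/d}.$$
This is at most $45\lambda M^{1-1/d}$ for $d\ge2$, and at most $26\lambda\log_2M$ for $d=1$. Thus $\Omega\le90R$.

Imposing the additional bound $L_H\le\lambda M$ can only decrease $\Omega$. So Section B.2.1 gives
$$\Omega\ge\lambda M^{1-1/d}/8, \tag{3}$$
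which settles $d\ge2$.

Let $d=1$ and $X=\{1/M,2/M,\dots,1\}$. Write $N_Z(t)$ for the number of elements of $Z$ that exceed $t$. Test against the function whose derivative is the sign of $N_X-\sigma N_Z$ on $(0,1)$ and zero elsewhere. This gives
$$\|\mu_X-\sigma\mu_Z\|_*\ge\int_0^1|N_X-\sigma N_Z|\,dt\ \ge\ \frac1M\int_0^M\operatorname{dist}(y,\sigma\mathbb Z)\,dy-\frac12 .$$
The second inequality uses $\int_0^1|N_X(t)-M(1-t)|\,dt=\frac12$.

If $\sigma\le2M$, the interval $[0,M]$ contains $\lfloor2M/\sigma\rfloor\ge M/\sigma$ half-periods of the integrand, and each contributes $\sigma^2/8$. If $\sigma>2M$, the average of the integrand is $M/2$. Hence $D_X(s)\ge s/8-1/2$ for $s\le M$.

Since $D_X\le\|\mu_X\|_*$, we have $\|\mu_X\|_*/\alpha\ge\int_\alpha^\infty D_X(s)s^{-2}ds$ for every $\alpha$. Consequently,
$$d_Q(X,\{0\})\ge\int_1^M\frac{D_X(s)}{s^2}\,ds\ge\frac{\ln M}8-\frac12 .$$
Theorem 3.1(2) gives $\Omega\ge\lambda(\ln M)/8-\lambda/2$, and (3) gives $4\Omega\ge\lambda/2$. Adding these yields $\Omega\ge\lambda(\ln M)/40\ge R/60$. ∎

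### B.3 Proof of Proposition 3.3

Let $(P_{ij})$ be an optimal plan for $d_E(X,Y)$, where $X=\{x_i\}$ and $Y=\{y_j\}$. For every $\varphi:\mathbb R^d\to\mathbb R$,
$$\big|\max_X\varphi-\max_Y\varphi\big|+\big|\min_X\varphi-\min_Y\varphi\big|\le M\sum_{i,j}P_{ij}\,|\varphi(x_i)-\varphi(y_j)|. \tag{4}$$
Indeed, the sum on the right is at least the EMD between the multisets $\varphi(X)$ and $\varphi(Y)$. That EMD is the $L^1$ distance between their quantile functions. The quantile functions equal the minima on $(0,1/M)$ and the maxima on $(1-1/M,1)$, and these two intervals are disjoint.

**The max function and EMD.** Apply (4) to each coordinate and use the triangle inequality in $\mathbb R^d$. This gives $L_E\le M$. Equality holds for $\{0,\dots,0\}$ and $\{0,\dots,0,e_1\}$, both of size $M$, where $e_i$ denotes a standard basis vector.

**The max function and the Hausdorff distance.** Join $x_i$ to $y_j$ when $\|x_i-y_j\|\le d_H(X,Y)$. This bipartite graph has no isolated vertex. Let $E$ be a minimal set of edges that covers all vertices. Then $E$ is a disjoint union of stars. It has at most $M$ edges if there is one star, and at most $2M-2$ otherwise. In both cases, $|E|\le2M-2$.

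For each coordinate, take an element that attains the larger of the two maxima, and an edge of $E$ at that element. The difference of the maxima is at most the difference along this edge in that coordinate. Hence
$$\|\max X-\max Y\|^2\le\sum_{(i,j)\in E}\|x_i-y_j\|^2\le(2M-2)\,d_H(X,Y)^2 .$$
Each coordinate differs by at most $d_H(X,Y)$, so the same bound holds with $d$ in place of $2M-2$.

For $d=1$, singletons give equality. For $d\ge2$, choose disjoint nonempty sets $I,J$ of coordinates, each of size at most $M-1$, with $|I|+|J|=\min(d,2M-2)$. Put
$$X=\{\mathbf 1_I\}\cup\{\mathbf 1_J+e_j:j\in J\},\qquad Y=\{\mathbf 1_J\}\cup\{\mathbf 1_I+e_i:i\in I\}.$$
Then $d_H(X,Y)\le1$ and $\max X-\max Y=\mathbf 1_J-\mathbf 1_I$, which gives equality.

**The remaining entries.** Each infinite value is witnessed by two inputs at distance zero with different outputs:

- $\{-e_1\}$ and $\{-e_1,0\}$, for the max and the mean under $d_{\rm mat}$;
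- $\{e_1\}$ and $\{e_1,e_1\}$, for the sum under $d_E$ and $d_H$;
- $\{0,0,e_1\}$ and $\{0,e_1,e_1\}$, for the mean under $d_H$.

If $M=2$, write each singleton as two equal elements. The graph above then has two vertices on each side and no isolated vertex, so it has a perfect matching. Hence the mean has $L_H=1$. ∎

### B.4 Proof of Theorem 3.4

**Lower bounds.** Let $f$ be an aggregation function with $a=L_E(f)<\infty$. If $L_H(f)<\infty$, Lemma B.1 applied to singletons gives $\|x-y\|\le(2a/M)\|x-y\|$. If $L_{\rm mat}(f)<\infty$, it gives $\|x-y\|\le(a/M)\|x-y\|$. These are the two bounds on $L_E$.

Singletons also give $L_{\rm mat}\ge1$. Finally, $L_{\rm mat}(f)<\infty$ forces $f(\{0,\pm v\})=\pm v$. Since $d_H(\{0,v\},\{0,-v\})=\|v\|$, we get $L_H\ge2$.

For the upper bounds, fix a unit vector $w$ and an optimal plan $(P_{ij})$ for $d_E(X,Y)$.

**The Steiner point.** We have $f_{\rm St}(\{v\})=\mathbb E[gg^\top]v=v$. By the symmetry $g\mapsto-g$,
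$$f_{\rm St}(X)=\tfrac12\,\mathbb E\Big[g\Big(\max_{x\in X}\langle g,x\rangle+\min_{x\in X}\langle g,x\rangle\Big)\Big].$$
By (4) and the Cauchy–Schwarz inequality,
$$\langle f_{\rm St}(X)-f_{\rm St}(Y),w\rangle\le\frac M2\sum_{i,j}P_{ij}\,\mathbb E\big|\langle g,w\rangle\langle g,x_i-y_j\rangle\big|\le\frac M2\,d_E(X,Y).$$
The maximum of $\langle g,\cdot\rangle$ changes by at most $\|g\|\,d_H(X,Y)$, so $L_H\le\ell_d$.

**The anchored functions.** Put $\psi_x(g)=(\langle g,x\rangle+\tau\|x\|)_+$. For a unit vector $u$, let $H_u$ be the event $\langle g,u\rangle>-\tau$, which has probability $\Phi(\tau)$. Gaussian integration by parts gives $\mathbb E[g\,\psi_v(g)]=\Phi(\tau)v$. Thus $f_\tau$ is an aggregation function.

The map $x\mapsto\psi_x(g)$ is $(\|g\|+\tau)$-Lipschitz. Therefore
$$\Phi(\tau)\,L_H(f_\tau)\le\mathbb E\big[|g_1|(\|g\|+\tau)\big]\le\ell_d+\tau .$$

The other two bounds follow from the estimate
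$$\mathbb E\big[|\langle g,w\rangle|\,|\psi_x(g)-\psi_y(g)|\big]\le(1+\tau)\,\Phi(\tau)\,\|x-y\|. \tag{5}$$
To prove it, assume $v=x-y\ne0$. At a nonzero point $z$ of the segment from $y$ to $x$, write $u=z/\|z\|$. The derivative of $\psi_z(g)$ in direction $v$ is almost surely
$$\mathbf 1_{H_u}\big(\langle g,v\rangle+\tau\langle u,v\rangle\big).$$
A one-dimensional integration gives
$$\mathbb E[gg^\top\mathbf 1_{H_u}]=\Phi(\tau)I-\tau\Phi'(\tau)\,uu^\top\preceq\Phi(\tau)I .$$
So $\langle g,w\rangle\mathbf 1_{H_u}$ has $L^2$ norm at most $\sqrt{\Phi(\tau)}$, and the derivative has $L^2$ norm at most $(1+\tau)\sqrt{\Phi(\tau)}\,\|v\|$. The Cauchy–Schwarz inequality and integration along the segment prove (5).

Applying (4) with $\varphi(x)=\psi_x(g)$, and then (5), gives $L_E\le(1+\tau)M$.

Since $\psi_x\ge0=\psi_0$, padding with zeros does not change $\max_{x\in X}\psi_x$. For an optimal matching $(x_i,y_i)$ of the padded multisets,
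$$\big|\max_{x\in X}\psi_x-\max_{y\in Y}\psi_y\big|\le\sum_i|\psi_{x_i}-\psi_{y_i}|.$$
Now (5) gives $L_{\rm mat}\le1+\tau$. ∎

### B.5 Proof of Theorem 3.5

Put $n=\lfloor\eta M\rfloor$. Since $\eta M=\eta^{-d}\ge1$, we have $\eta M/2\le n\le\eta M$ and $\eta\le n^{-1/d}\le2\eta$. Let $Z$ be the set from Lemma B.4(1), with $k\le n$ points. For $X\subset\mathbb B$, moving each element to a nearest point of $Z$ produces a probability vector $(p_z)_{z\in Z}$, at transport cost at most $6\eta$.

**(1)** Choose integers $m_z\ge\lfloor(M-k)p_z\rfloor+1$ with sum $M$, and let $X'$ contain $m_z$ copies of each $z\in Z$. Since $m_z/M\ge(1-k/M)p_z$, at most $k/M\le\eta$ of the mass must move further, by a distance of at most $2$. Hence $d_E(X,X')\le8\eta$.

For any $X,Y\subset\mathbb B$, the multisets $X'$ and $Y'$ both have support $Z$, so $h(X')=h(Y')$. It follows that
$$\|f(X)-f(Y)\|\le16\eta+2\|f-h\|_\infty .$$

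**(2)** Order $Z$ along a path of length at most $24n^{1-1/d}$. Cut the mass $(p_z)$ into $n$ consecutive pieces of mass $1/n$, and move each piece to its first point. The pieces occupy nonoverlapping parts of the path, so this costs at most $24n^{-1/d}\le48\eta$. We obtain a multiset $X'$ of $n$ elements with $d_E(X,X')\le54\eta$.

Let $X''$ be $X'$ padded with zeros to size $M$. Then $h(X'')=h(X')$ and $d_E(X'',\{0\})\le n/M\le\eta$. Therefore
$$\|f(X)-f(\{0\})\|\le55\eta+2\|f-h\|_\infty .$$

**(3)** Put $\varepsilon=\eta/32$. Scale the $n$ points of Lemma B.4(2) by $\frac14$ and translate them by $\frac34e_1$. The resulting set $X_0\subset\mathbb B$ has norms at least $\frac12$ and pairwise distances at least $8\varepsilon$.

Let $U$ and $V$ be the closed $d_E$-balls of radius $\varepsilon$ about $X_0$ and $\{0\}$. They are disjoint, because $d_E(X_0,\{0\})\ge\frac12>2\varepsilon$. Define
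$$f(X)=\big(\varepsilon-d_E(X,X_0)\big)_+-\big(\varepsilon-d_E(X,\{0\})\big)_+ .$$
If $X\in U$ and $Y\in V$, then
$$0\le f(X)-f(Y)=2\varepsilon-d_E(X,X_0)-d_E(Y,\{0\})\le d_E(X,Y).$$
For a pair that does not meet both balls, one of the two terms of $f$ vanishes at both inputs. Hence $L_E(f)\le1$. Also, $\operatorname{osc}(f)=f(X_0)-f(\{0\})=2\varepsilon$.

Next, put
$$\chi(X)=\frac1n\sum_{x\in X_0}\min\big(\operatorname{dist}(x,X),\,4\varepsilon\big).$$
Then $L_H(\chi)\le1$. Padding with zeros does not change $\chi$, and $d_H\le d_{\rm mat}$ for multisets of equal size. So $L_{\rm mat}(\chi)\le1$ as well.

On $U$, we have $\chi(X)\le d_E(X,X_0)\le\varepsilon$. If $X\in V$, at most $4\varepsilon M\le n/4$ elements of $X$ have norm at least $\frac14$. Only these elements can be closer than $4\varepsilon$ to a point of $X_0$, and each is that close to at most one such point. Hence $\chi\ge3\varepsilon$ on $V$.

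Let $h$ be $2\varepsilon-\chi$, truncated to the interval $[-\varepsilon/2,\varepsilon/2]$. Then $L_H(h),L_{\rm mat}(h)\le1$. On $U$, we have $h=\varepsilon/2$ and $0\le f\le\varepsilon$. On $V$, we have $h=-\varepsilon/2$ and $-\varepsilon\le f\le0$. Elsewhere, $f=0$. Therefore
$$\|f-h\|_\infty\le\frac\varepsilon2=\frac12\operatorname{osc}(f)-\frac\eta{64}. \qquad ∎$$
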